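\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\tok}{\operatorname{tok}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The One-Round Discrete Voronoi Game on a Line: Cubic and Subcubic
Algorithms, and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cubic and Subcubic Algorithms for the Voronoi Game on a Line}
\institute{}
\maketitle

\begin{abstract}
Two players compete for a multiset $V$ of $n$ voters on a line: $\PP$ opens $k$
facilities, $\QQ$ answers with $\ell$, and every voter goes to a nearest
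facility, with ties in favour of $\PP$. De Berg, Kisfaludi-Bak and Mehr
computed the value of this game in $O(kn^4)$ time and asked for a simpler and
faster algorithm. Maharaj recently obtained $O(n\log n)$ time for $\ell=1$.

We give a short combinatorial algorithm that finds the value and an optimal
strategy in $O(n^3)$ time for all $k$ and $\ell$. Under the combinatorial clique
hypothesis no combinatorial algorithm has a smaller exponent, even for
$k=\ell=4$. Algebraic methods do better: for integer coordinates of polynomial
size we reduce the game to $(\min,+)$ matrix products, which by a recent result
of Alman and Vassilevska Williams gives $O(n^{3-\delta})$ time for a very small
constant $\delta>0$.

For $\ell\le3$ we obtain $O(n^2\log n)$ time. Under the Orthogonal Vectors
conjecture the exponent $2$ is optimal for $k=\ell=3$, and with weighted voters
quadratic hardness already begins at $\ell=2$. On a circle we solve the game in
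$O(n^4)$ time, and this exponent too is optimal for combinatorial algorithms
under the combinatorial clique hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Voronoi game is a contest between two providers who open facilities and serve
the customers nearest to them. Ahn et al.~\cite{ahn} studied it on a segment and
on a circle, and Cheong et al.~\cite{cheong} introduced the version in which
each player moves once.

We consider the discrete one-round game. A multiset $V$ of $n$ \emph{voters} is
given. Player $\PP$ chooses a set $P$ of $k$ points, and player $\QQ$, seeing
$P$, chooses a set $Q$ of $\ell$ points. A voter is won by $\QQ$ if it is
strictly closer to $Q$ than to $P$. Let $\Lambda(P)$ be the largest number of
voters that $\QQ$ can win against $P$, and put
\[
  \Lambda:=\min_{|P|=k}\Lambda(P),\qquad \Gamma_{k,\ell}(V):=n-\Lambda .
\]
The number $\Gamma_{k,\ell}(V)$ is the \emph{value} of the game, and $\PP$ is the
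\emph{winner} if it is at least $n/2$. In the plane the problem is
$\Sigma_2^P$-hard~\cite{bkm}. On a line, Banik, Bhattacharya and
Das~\cite{banik} solved the case $k=\ell$ in time exponential in $k$. De Berg,
Kisfaludi-Bak and Mehr~\cite{bkm} then gave an $O(kn^4)$
algorithm\footnote{The bound appears as $O(k^4n)$ in~\cite{bw}; we quote the
original.} for all $k$ and $\ell$, and asked whether it can be simplified and
accelerated.

\paragraph{Centroids on a path.}
In location theory the game is Hakimi's absolute $(\ell|k)$-centroid
problem~\cite{hakimi} with unit demands. Spoerhase and Wirth~\cite{sw} described
the best response on a path and proved that the leader's problem is NP-hard for
demands written in binary. They also used $k$-sum optimisation to approximate
it~\cite{swapprox}. For $\ell=1$ and real weights, Lazar and Tamir~\cite{lt}
obtained $O(kn\log^2n)$ time, and Maharaj~\cite{maharaj} reduced this to
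$O(n\log n)$ by a linear-time sweep. His paper, which is our starting point,
asks whether the sweep extends to $\ell=2$ and what happens on a cycle. For unit
demands we know of no earlier improvement on~\cite{bkm} for general $\ell$, and
of no fine-grained lower bound.

\paragraph{Hardness assumptions.}
Our lower bounds are reductions, which we interpret through two hypotheses. The
\emph{combinatorial clique hypothesis} (see~\cite{abv}) says that for fixed
$K\ge3$ and $\eps>0$ no combinatorial algorithm detects a $K$-clique in an
$N$-vertex graph in time $O(N^{K-\eps})$. As usual, ``combinatorial'' is an
informal term that excludes fast matrix multiplication and its relatives; the
best such algorithms save a subpolynomial factor~\cite{clw}. The
\emph{Orthogonal Vectors (OV) conjecture}, in moderate dimension~\cite{gikw},
says that for no $\eps>0$ can one decide in time $N^{2-\eps}d^{O(1)}$ whether two
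lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair. Several other
hypotheses, including SETH and the unrestricted clique hypothesis, were reported
false in 2026 (see the account in~\cite{unified}). We use none of those, and to
our knowledge the two above remain open.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{Cubic time (Section~\ref{sec:cubic}).} For all $k$ and $\ell$ we
compute $\Gamma_{k,\ell}(V)$ and an optimal $P$ by $O(n^2)$ linear-time sweeps
(Theorem~\ref{thm:cubic}). This answers the question of~\cite{bkm}. The time is
$O(n^2\log n)$ for $\ell\le3$, and $O(n^4)$ on a circle.

\item \textbf{Subcubic time (Section~\ref{sec:subcubic}).} For integer
coordinates of size $n^{O(1)}$, every truly subcubic algorithm for the
$(\min,+)$ product yields one for the game, for all $k$ and $\ell$
(Theorem~\ref{thm:subcubic}). By~\cite{avw} such an algorithm exists. The saving
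in the exponent is tiny; the point is that it is positive.

\item \textbf{Lower bounds (Section~\ref{sec:lower}).} Under the combinatorial
clique hypothesis the exponents $3$ and $4$ are optimal for combinatorial
algorithms: on a line for every fixed $k\ge\ell\ge4$, and on a circle for
$(k,\ell)=(24,16)$ (Theorem~\ref{thm:clique}). Under the OV conjecture the
exponent $2$ is optimal for every fixed $k\ge\ell=3$, and the near-linear bound
of~\cite{maharaj} for weighted voters does not extend to $\ell=2$
(Theorem~\ref{thm:ov}).
\end{enumerate}

The lower bounds come from the responder's freedom to slide a facility inside a
gap, which lets it compare two Boolean vectors in every coordinate. Its choice
\emph{between} gaps then forces distant facilities of $\PP$ to agree.

\section{The Responder and Its Threshold}
\label{sec:structure}

Let $v_1\le\dots\le v_n$ be the voters; we may assume $k\le n$. The points of $P$
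divide the line into open \emph{gaps}, two \emph{outer} and the others
\emph{inner}. A \emph{window} of $(a,b)$ is an open subinterval of length
$(b-a)/2$. Let $w(a,b)$ be the number of voters in $(a,b)$, and $h(a,b)$ the
largest number in one window. Equivalently, $h(a,b)$ is the largest size of a
set of voters in $(a,b)$ whose diameter is less than $(b-a)/2$. Put $w=h=0$ when
$a\ge b$. Both functions are monotone under inclusion of intervals. An inner gap
has the \emph{marginals} $h$ and $w-h$, and an outer gap has the single marginal
$w$.

\begin{lemma}[Spoerhase and Wirth~\cite{sw}; in this form~\cite{maharaj}]
\label{lem:marg}
In every inner gap $h\ge w-h$. If $\mu_1\ge\mu_2\ge\cdots$ are the marginals of
$P$, padded with zeros, then $\Lambda(P)=\mu_1+\dots+\mu_\ell$.
\end{lemma}

The lemma also holds on a circle with the arc-length metric, where all gaps are
inner. Indeed, a path that leaves a gap passes through a point of $P$, so each
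gap can be played separately, exactly as on a line.

Adding a facility, or moving one to the nearest point of $[v_1,v_n]$, takes no
voter further from $P$. We may therefore fix \emph{sentinels}
$p_0:=v_1-\Delta$ and $p_{k+1}:=v_n+\Delta$, with $\Delta:=2(v_n-v_1)+1$, and
let $\PP$ choose any sequence $p_0\le p_1\le\dots\le p_k\le p_{k+1}$. If a gap
next to a sentinel contains voters, then one window covers them all. So treating
these gaps as inner does not change the non-zero marginals.

For an integer \emph{threshold} $\tau\ge0$ define
\[
  \cost_\tau(a,b):=\max\{0,\ h(a,b)-\tau,\ w(a,b)-2\tau\}.
\]
The next lemma applies the standard linearisation of $k$-sum
objectives~\cite{pa}. Thresholds are also used in~\cite{sw,swapprox,bkm}.

\begin{lemma}[Threshold]
\label{lem:threshold}
For all $P$ and $\tau$,
$\Lambda(P)\le\ell\tau+\sum_{j=0}^{k}\cost_\tau(p_j,p_{j+1})$, with equality for
$\tau=\mu_\ell$. If $P$ is optimal, then
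$\ell\mu_\ell\le\Lambda\le\ell n/(k+1)$.
\end{lemma}

\begin{proof}
Write $x^+=\max\{x,0\}$. We have
$\mu_1+\dots+\mu_\ell\le\ell\tau+\sum_r(\mu_r-\tau)^+$, with equality at
$\tau=\mu_\ell$. Since $h\ge w-h$, the two marginals of a gap contribute
$(h-\tau)^++(w-h-\tau)^+=\cost_\tau$. For the last claim put
$q=\lfloor n/(k+1)\rfloor$ and $p_j=v_{\min\{j(q+1),n\}}$. Every gap then holds
at most $q$ voters. \qed
\end{proof}

\section{$\Gamma_{k,\ell}$ in $O(n^3)$ Time}
\label{sec:cubic}

In this section coordinates are arbitrary reals, which we only add, subtract and
compare. As in~\cite{bkm,maharaj}, each facility is pushed as far right as
possible. What makes this efficient is that $\cost_\tau$ is monotone, so no case
analysis of the responder's reply is needed.

Let $\lo(a):=|\{r:v_r\le a\}|$ and $\hi(b):=|\{r:v_r<b\}|$. For $t\ge0$ put
\[
  s_t(i,j):=\min\{v_{r+t}-v_r:\ i<r\le j-t\},\qquad \min\emptyset=\infty .
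\]
Then
\begin{equation}
\label{eq:h}
  h(a,b)\le t\quad\Longleftrightarrow\quad b-a\le 2s_t(\lo(a),\hi(b)).
\end{equation}
With one range-minimum structure~\cite{bfc} for each $t$, built in $O(n^2)$
total time, we get $s_t(i,j)$ in constant time and $h(a,b)$ in $O(\log n)$ time.
For an integer $c\ge0$ and $a\le p_{k+1}$ let
\[
  \nxt_{\tau,c}(a):=\max\{b\le p_{k+1}:\ \cost_\tau(a,b)\le c\}.
\]

\begin{lemma}[Sweep]
\label{lem:sweep}
The maximum exists and is non-decreasing in $a$ and in $c$. It can be computed
in $O(\log n)$ time, and for a sorted list of $O(n)$ values of $a$ in $O(n)$
total time. It is an integer if $a$ and all coordinates are integers.
\end{lemma}

\begin{proof}
Monotonicity follows from that of $h$ and $w$. Put $t=\tau+c$, $i=\lo(a)$ and
$v_{n+1}=p_{k+1}$. Call $j\in\{i,\dots,n\}$ \emph{reachable} if $j=i$, or if
$j-i\le2\tau+c$ and $v_j<a+2s_t(i,j)$. Let $j^\ast$ be the largest reachable
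index. We claim that $\nxt_{\tau,c}(a)$ equals
\[
  b:=\min\{v_{j^\ast+1},\ a+2s_t(i,j^\ast)\}.
\]
Since $\hi(b)\le j^\ast$, \eqref{eq:h} gives $\cost_\tau(a,b)\le c$. Suppose that
some $b'\in(b,p_{k+1}]$ also has cost at most $c$. Then $\hi(b')\ge j^\ast$, and
$\hi(b')$ is reachable by~\eqref{eq:h}, so $\hi(b')=j^\ast$. This gives
$b'\le v_{j^\ast+1}$ and $b'\le a+2s_t(i,j^\ast)$, a contradiction.

The reachable indices form an interval, and $j^\ast$ is non-decreasing in $a$.
So binary search handles one value, and pointers that only move right handle a
sorted list. \qed
\end{proof}

\begin{theorem}
\label{thm:cubic}
For all $k$ and $\ell$, the value $\Gamma_{k,\ell}(V)$ and an optimal strategy
for $\PP$ can be computed in $O(n^3)$ time on a line and in $O(n^4)$ time on a
circle.
\end{theorem}

\begin{proof}
For integers $0\le\tau\le n/(k+1)$, $0\le j\le k$ and $0\le C\le n$ define
\begin{equation}
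\label{eq:dp}
  D_{\tau,0}(C):=p_0,\qquad
  D_{\tau,j+1}(C):=\max_{0\le c\le C}\ \nxt_{\tau,c}\bigl(D_{\tau,j}(C-c)\bigr).
\end{equation}
By induction and Lemma~\ref{lem:sweep}, $D_{\tau,j}(C)$ is the largest possible
position of $p_j$ when the first $j$ gaps have total cost at most $C$. By
Lemma~\ref{lem:threshold},
\[
  \Lambda=\min\{\ell\tau+C:\ D_{\tau,k+1}(C)=p_{k+1}\}.
\]
The list $D_{\tau,j}(\cdot)$ is sorted, so all terms of~\eqref{eq:dp} with given
$(\tau,j,c)$ are evaluated in one sweep. There are only $O(n)$ pairs $(\tau,j)$,
hence $O(n^2)$ sweeps. Tracing back through the table gives $P$.

On a circle, rotate an optimal $P$ until some facility first meets a voter. No
gap changes its length or gains a voter, so no cost increases. Try each voter
as this point and cut the circle there. The two copies of the cut point act as
sentinels, and $k-1$ facilities remain to be placed. The argument above applies
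to each of these $n$ instances. \qed
\end{proof}

\begin{proposition}
\label{prop:three}
On a line, for $\ell\le3$ and every $k$, the time is $O(n^2\log n)$.
\end{proposition}

\begin{proof}
Take an optimal $P$ and $\tau=\mu_\ell$. At most two marginals exceed $\tau$, so
there are $i<j$ such that all gaps other than $(p_i,p_{i+1})$ and
$(p_j,p_{j+1})$ have cost zero. Let $c\le3n/(k+1)$ be the cost of the former.
There are $O(n^2)$ possible tuples $(\tau,c,i,j)$, and we try them all.

For a given tuple compute $p'_1,\dots,p'_j$ from $p_0$ by applying $\nxt$, with
budget $c$ for gap $i$ and zero for the others. Compute $p'_k,\dots,p'_{j+1}$
from $p_{k+1}$ by the mirror image of $\nxt$, with budget zero. Evaluate
$\ell\tau+c+\cost_\tau(p'_j,p'_{j+1})$. This is always an upper bound on
$\Lambda$, because replacing $p'_r$ by $\max\{p'_r,p'_j\}$ for $r>j$ gives a
strategy whose costs are no larger. For the correct tuple $p'_j\ge p_j$ and
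$p'_{j+1}\le p_{j+1}$, so the bound equals $\Lambda$. The backward positions
depend only on $\tau$, and increasing $j$ adds one forward step. Each tuple
therefore takes $O(\log n)$ amortised time. \qed
\end{proof}

\section{$\Gamma_{k,\ell}$ in Subcubic Time}
\label{sec:subcubic}

We now work on a word RAM and assume that the coordinates are integers of
absolute value $n^{O(1)}$. Fix $0<\eps\le1$ such that the $(\min,+)$ product of
two $N\times N$ matrices with integer entries of absolute value $N^{O(1)}$ can
be computed in $O(N^{3-\eps})$ time. Alman and Vassilevska
Williams~\cite[Theorem~2]{avw} give a deterministic algorithm with
$\eps=0.0005$. A $(\min,+)$ or $(\max,+)$ convolution of length $N$ reduces to
$O(\sqrt N)$ products of order $\sqrt N$~\cite{bremner}, and so takes
$O(N^{2-\eps/2})$ time.

\begin{theorem}
\label{thm:subcubic}
On a line with integer coordinates of absolute value $n^{O(1)}$, for all $k$ and
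$\ell$, the value $\Gamma_{k,\ell}(V)$ and an optimal strategy can be computed in
$O(n^{3-\eps^2/40}\log n)$ time.
\end{theorem}

Recurrence~\eqref{eq:dp} is not itself a matrix product, because the table may
contain $\Theta(n^2)$ different positions. We split it into a part that is a
product and a part that is a convolution.

A \emph{row} consists of $O(n)$ \emph{sources} $(a_C,C)$ and $O(n)$
\emph{queries} $(b_E,E)$. In each of the two lists the \emph{keys}, $C$ or $E$,
are consecutive integers of size $O(n)$. The \emph{positions}, $a_C$ or $b_E$,
are polynomially bounded integers, non-decreasing in the key. Some sources are
marked as \emph{enabled}.

\begin{lemma}[Batched test]
\label{lem:core}
Given $O(n)$ rows, one can decide for every query $(b_E,E)$ whether its row has
an enabled source with $h(a_C,b_E)\le E-C$, in $O(n^{3-\eps^2/10})$ total time.
\end{lemma}

\begin{proof}
Put $\eta=\lceil n^{\eps/5}\rceil$ and $M=\eta^2$. Sort the sources of all rows
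by position, breaking ties by key. Cut the list into $O(n)$ groups
$I=1,2,\dots$, each having at most $n$ elements and a constant value of $\lo$.
Group the queries likewise into $J=1,2,\dots$, using $\hi$. A group meets a row
in consecutive keys. By~\eqref{eq:h}, for positions $a$ in $I$ and $b$ in $J$,
\[
  h(a,b)\le t\quad\Longleftrightarrow\quad a+\sigma_{IJ}(t)\ge b ,
\]
where $\sigma_{IJ}(t):=2s_t(\lo(a),\hi(b))$ depends only on $I$, $J$ and $t$. We
cap it at a number exceeding all differences of positions, and set it to
$-\infty$ for $t<0$.

The value $h(a,b)$ lies between $h^-_{IJ}:=h(\max I,\min J)$ and
$h^+_{IJ}:=h(\min I,\max J)$. Call $(I,J)$ \emph{flat} if
$h^+_{IJ}-h^-_{IJ}<M$, and \emph{steep} otherwise. By monotonicity
$h^+_{I+1,J-1}\le h^-_{IJ}$. Hence the differences $h^+_{IJ}-h^-_{IJ}$ sum to at
most $n$ over the pairs with a given $I+J$, and only $O(n^2/M)$ pairs are steep.

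\emph{Flat pairs.} For each pair of residues $\alpha,\beta$ modulo $M$ we form
two matrices. For a row $\rho$, let $\mathsf A[\rho,I]=(C,-a_C)$, where
$(a_C,C)$ is the enabled source of $\rho$ in $I$ with the smallest key
$C\equiv\alpha$. For a flat pair let $\mathsf B[I,J]=(t,-\sigma_{IJ}(t))$, where
$t\equiv\beta$ and $h^-_{IJ}\le t<h^-_{IJ}+M$. All other entries are infinite.
Compute the $(\min,+)$ product for the lexicographic order; this is an ordinary
product once the first components are multiplied by a large number. Let
$(F,-y)$ be its entry at $(\rho,J)$. We accept a query $(b,E)$ of $\rho$ in $J$
if
\[
  F\le E-M,\qquad\text{or}\qquad F\le E\ \text{ and }\ y\ge b .
\]

Every acceptance is correct. To see this, let the minimum be attained by a
source $(a,C)$ and a value $t$, so that $F=C+t$. In the first case
$h(a,b)<t+M\le E-C$, by flatness. In the second case $h(a,b)\le t\le E-C$.

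Conversely, suppose that an enabled source $(a,C)$ in $I$ has
$t:=h(a,b)\le E-C$ and that $(I,J)$ is flat. Take $\alpha\equiv C$ and
$\beta\equiv t$. Then $F\le C+t$ and $F\equiv C+t$ modulo $M$. If $F<C+t$, then
$F\le E-M$. If $F=C+t$, then $(a,C)$ is the source recorded in
$\mathsf A[\rho,I]$, and $y\ge a+\sigma_{IJ}(t)\ge b$. Either way the query is
accepted. The $M^2$ products take $O(n^{3-\eps/5})$ time.

\emph{Steep pairs.} For each steep $(I,J)$ and each row, with $x$ sources in $I$
and $x'$ queries in $J$, we compute $\max_C\,(a_C+\sigma_{IJ}(E-C))$ over the
enabled sources for each of these queries, and compare it with $b_E$. If
$\min\{x,x'\}<\eta$, we do so directly in $O(1+\eta(x+x'))$ time. A group has at
most $n$ elements, so this sums to $O(\eta n)$ for one pair and to $O(n^3/\eta)$
for all steep pairs. Otherwise we cut both lists into runs of at most $\eta$
keys and perform $O(xx'/\eta^2)$ convolutions of length $O(\eta)$. The products
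$xx'$ sum to $O(n^3)$ over all rows and pairs, so the convolutions take
$O(n^3/\eta^{\eps/2})=O(n^{3-\eps^2/10})$ time. \qed
\end{proof}

\begin{lemma}[Batched step]
\label{lem:step}
Let $1\le C_0\le n$. Suppose we are given $O(n)$ lists, each consisting of a
threshold $\tau\le n$ and integers $p_0\le a_0\le\dots\le a_{C_0-1}\le p_{k+1}$.
The numbers
\[
  b_{C'}:=\max_{C<C_0}\nxt_{\tau,C'-C}(a_C)\qquad(C_0\le C'\le n)
\]
can be computed for all lists in $O(n^{3-\eps^2/20}\log n)$ total time.
\end{lemma}

\begin{proof}
We find all the integers $b_{C'}-p_0$ in parallel, one bit per round, from the
most significant bit down. Since $b_{C'}$ is non-decreasing in $C'$, so are the
trial values within a list in each of the $O(\log n)$ rounds. A trial value $b$
satisfies $b\le b_{C'}$ exactly when $b\le p_{k+1}$ and some $C<C_0$ has
\[
  h(a_C,b)\le(C'+\tau)-C
  \qquad\text{and}\qquad
  C-\lo(a_C)\le C'+2\tau-\hi(b).
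\]
The first inequality is the test of Lemma~\ref{lem:core} with key $E=C'+\tau$.
We handle the second by blocking, as in Matou\v{s}ek's dominance
algorithm~\cite{matousek}. Order the sources of each list by $C-\lo(a_C)$, so
that the second inequality selects a prefix. Put $g=\lceil n^{\eps^2/20}\rceil$.
For $\gamma=1,\dots,g$ apply Lemma~\ref{lem:core} with the first
$\gamma\lceil n/g\rceil$ sources of this order enabled. A query takes the answer
for the longest such prefix inside its own, and checks the remaining $O(n/g)$
sources by~\eqref{eq:h}. One round takes
$O(gn^{3-\eps^2/10}+n^3/g)=O(n^{3-\eps^2/20})$ time. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:subcubic}]
Divide the range of $C$ in~\eqref{eq:dp} into $g=\lceil n^{\eps^2/40}\rceil$
blocks of length $O(n/g)$, and fill in the table block by block. When we reach
the block starting at $C_0$, all entries with $C<C_0$ are known for all $O(n)$
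pairs $(\tau,j)$. One application of Lemma~\ref{lem:step} therefore accounts for
all terms of~\eqref{eq:dp} with $C-c<C_0$. Each entry of the block has $O(n/g)$
further terms, which we evaluate by Lemma~\ref{lem:sweep} in order of increasing
$j$. The total time is $O((gn^{3-\eps^2/20}+n^3/g)\log n)$. Tracing back takes
$O(kn\log n)$ time. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:clique}
Fix $K\ge1$. From a graph on $N$ vertices one can build combinatorially, in
$O(N^{K+2})$ time, a multiset of $n=O(N^{K+2})$ voters with integer coordinates
in $[0,O(n)]$ and a number $B$, in each of the following ways.
\begin{enumerate}
\item[(i)] On a line, for any fixed $k\ge\ell\ge4$: $\Lambda\le B$ if and only if
the graph has a $3K$-clique. For fixed $k=\ell\ge5$ one can take $B=n/2$.
\item[(ii)] On a circle, for $k=24$ and $\ell=16$: $\Lambda\le B$ if and only if
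the graph has a $4K$-clique.
\end{enumerate}
Hence, under the combinatorial clique hypothesis, for no $\eps>0$ does a
combinatorial algorithm compute the value in time $O(n^{3-\eps})$ in case (i), or
in time $O(n^{4-\eps})$ in case (ii). For $k=\ell\ge5$ on a line this holds even
for deciding the winner.
\end{theorem}

\begin{theorem}
\label{thm:ov}
Under the OV conjecture, for no $\eps>0$ can the value on a line be computed
\begin{enumerate}
\item[(i)] in time $O(n^{2-\eps})$, for any fixed $k\ge\ell=3$; or
\item[(ii)] in time $O(m^{2-\eps})$, for $k=3$ and $\ell=2$, where the input
consists of $m$ distinct positions with integer weights of size $m^{O(1)}$.
\end{enumerate}
\end{theorem}

We first show that the game can simulate a certain system of constraints on $k$
integers. We then use this system to encode cliques and orthogonal pairs.

\subsection{Layouts}

Fix $k\ge3$ and the arena. Facility $j$ has two \emph{sides}, $j^-$ and $j^+$.
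The inner gap $j$ has the sides $j^+$ and $(j+1)^-$. On a circle indices are
taken modulo $k$; on a line $1^-$ and $k^+$ are the \emph{outer} sides. Given
bits $e_1,\dots,e_k$, we attach to each side a linear form in
$x\in\mathbb{R}^k$:
\[
  \phi_{j^\pm}(x):=\pm\Bigl(\frac{x_{j\pm1}-x_j}{2}-e_jx_j\Bigr),
\]
where on a line $x_0:=-x_1$ and $x_{k+1}:=-x_k$. Given also weights
$\theta_H\in[0,1]$, call a side $H$ \emph{active} if $\theta_H>0$, and
\emph{tied} if $0<\theta_H<1$. The bits and weights form a \emph{layout} for
$\ell$ if the following conditions hold.
\begin{enumerate}
\item[(L1)] Each inner gap $j$ has exactly one active side, and the facility
$a(j)$ of that side has $e_{a(j)}=1$. Outer sides are active. On a circle all
$e_j$ equal $1$.
\item[(L2)] $\sum_H\theta_H=\ell$, and $\sum_H\theta_H\phi_H$ is identically
zero.
\end{enumerate}
A \emph{test} for the inner gap $j$ is a pair of maps $f_j,g_j:\ZZ\to\{0,1\}^d$.
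Given a test for every inner gap, call $x\in\ZZ^k$ a \emph{solution} if
$\phi_H(x)$ has the same value for all tied sides and, for every inner gap $j$,
\[
  m_j:=\frac{x_j+x_{j+1}}2\in\ZZ
  \qquad\text{and}\qquad
  f_j(x_{a(j)})\cdot g_j(m_j)=0 .
\]

\begin{lemma}[Simulation]
\label{lem:sim}
Fix a layout. Given tests and an integer $X\ge1$, one can build a multiset of
$n=\Theta(dX)$ voters with integer coordinates in $[0,O(n)]$, and a number $B$,
such that
\begin{enumerate}
\item[(a)] if there is a solution with all $|x_j|\le X$, then $\Lambda\le B$;
\item[(b)] if $\Lambda\le B$, then there is a solution.
\end{enumerate}
The construction takes $O(dX)$ time and evaluates the tests at $O(X)$ arguments.
\end{lemma}

\begin{proof}
Let $R=\kappa X$ and $T=10R$, where $\kappa\ge12$ is a large integer constant. In
this proof the constants in $O(X)$ depend on $k$ but not on $\kappa$.

\emph{Tokens.} We work on $[0,2kT]$, with the ends identified in the case of a
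circle. The \emph{centres} are $z_j:=(2j-1)T$, and $x_j$ will be the offset of
$p_j$ from $z_j$. Put one \emph{base token} on every integer. For a side $H$ let
\[
  E_H:=\begin{cases}R&\text{if }\theta_H=0,\\ R+6X&\text{if $H$ is tied},\\
  R+12X&\text{if }\theta_H=1,\end{cases}
  \qquad W_H:=T+E_H .
\]
If $e_j=1$, put one \emph{extra token} on each integer of
$[z_j-E_{j^-},z_j+E_{j^+}]$. If $e_j=0$, put one on $z_j\pm(R+r)$ for
$r=1,\dots,E_{j^\pm}$. All extra tokens lie within $3R$ of their centre. Write
$\tok(I)$ for the number of tokens in $I$, and set
\[
  U:=2d\ell+1,\qquad B_0:=\sum_H\theta_HW_H,\qquad B:=UB_0 .
\]
The number $B_0$ is an integer, since the tied sides have equal $W_H$ and their
weights have an integer sum.

\emph{Voters.} An integer carrying $t$ tokens receives $Ut-2d$ voters. Each
\emph{cell} $(s,s+1)$ has a \emph{label} $\sigma(s)\in\{0,1\}^{2d}$ and receives
$2d$ \emph{light} voters, at
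\[
  s+\frac{2r-1+\sigma_r(s)}{4d+1}\qquad(r=1,\dots,2d).
\]
Scaling by $4d+1$ at the end makes all coordinates integers. We use two facts.
\begin{enumerate}
\item[(F1)] The number of voters in an interval $I$ differs from $U\tok(I)$ by at
most $2d$.
\item[(F2)] For integers $s<s'$, the largest number of voters in an interval
$(s+u,s'+u)$ with $0\le u\le1$ is $U\tok((s,s'])+1$ if
$\sigma_r(s)>\sigma_r(s')$ for some $r$, and $U\tok((s,s'])$ otherwise.
\end{enumerate}
For (F1), an interval containing $q$ integers contains at least $q-1$ cells and
meets at most $q+1$. For (F2) we may assume $0<u<1$, because a small shift of an
open interval loses no voter. Apart from the cells starting at $s$ and $s'$, the
interval holds $U\tok((s,s'])-2d$ voters. Of the two $r$th voters of those cells
it holds at most one, unless $u$ lies strictly between their offsets and
$\sigma_r(s)>\sigma_r(s')$. In that case it holds both, and exactly one for
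every other index. For small $u$ it holds exactly one for every index. This
proves (F2).

\emph{Labels.} A label has two halves of length $d$, and a bar denotes the
bitwise complement. For each inner gap $j$ and all integers $|y|\le R$ we
prescribe the following.
\begin{itemize}
\item If $j^+$ is active, the first half of $\sigma(z_j+y)$ is $f_j(y)$, and
$\sigma(z_j+T+y)=(\overline{g_j(y)},\mathbf 1)$.
\item If $(j+1)^-$ is active, the second half of $\sigma(z_{j+1}+y-1)$ is
$\overline{f_j(y)}$, and $\sigma(z_j+T+y-1)=(\mathbf 0,g_j(y))$.
\end{itemize}
These prescriptions do not conflict. All remaining bits are zero.

\emph{Integral strategies.} Suppose that $p_j=z_j+x_j$ with $x_j\in\ZZ$ and
$|x_j|<R$, and that all $m_j$ are integers. Put $y_H:=W_H+\phi_H(x)$. The outer
gap with side $H$ contains $y_H$ tokens and equally many cells as integers, and
so exactly $Uy_H$ voters.

Now consider an inner gap $j$, of half-length $\lambda=T+(x_{j+1}-x_j)/2$, with
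active side $H$ and other side $H'$. It contains $2\lambda-1$ base tokens,
$y_H-\lambda$ extra tokens at the end $H$, and $y_{H'}-\lambda$ at the end $H'$.
Its windows are $(s+u,s+\lambda+u)$ with $0\le u\le1$ and
$s\in\{p_j,\dots,p_j+\lambda-1\}$. The set $(s,s+\lambda]$ contains $\lambda$
base tokens. It contains extra tokens from at most one end, since $\lambda<11R$
and the two groups are at least $14R$ apart. Call $s$ \emph{extreme} if $s=p_j$
and $H=j^+$, or if $s+\lambda=p_{j+1}-1$ and $H=(j+1)^-$. For the extreme $s$ the
set contains exactly $y_H$ tokens. By (F2) and the choice of labels, the best
window with this $s$ contains
\begin{equation}
\label{eq:test}
  Uy_H+\bigl[\,f_j(x_{a(j)})\cdot g_j(m_j)\ne0\,\bigr]
\end{equation}
voters, where the bracket is $1$ if the condition holds and $0$ otherwise.

\emph{Proof of (a).} Let $x$ be a solution with all $|x_j|\le X$, and play
$p_j=z_j+x_j$. Then $|\phi_H(x)|\le2X$. So the numbers $y_H$ are strictly larger
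for sides of weight $1$ than for tied sides, and strictly larger for tied sides
than for inactive ones. They are equal for all tied sides. By (L2) the $\ell$
largest of them sum to $\sum_H\theta_Hy_H=B_0$.

In an inner gap, if $s$ is not extreme, then $(s,s+\lambda]$ has at most $y_H-1$
tokens. Indeed, either it misses the extra token next to the facility $a(j)$
and has none from the other end, or it has at most $y_{H'}<y_H$ tokens. By (F2)
and~\eqref{eq:test}, the first marginal is $Uy_H$. By (F1) the second is at most
$U(y_{H'}-1)+2d\le Uy_{H'}$. Thus $\Lambda(P)\le B$.

\emph{Proof of (b): the facilities are near the centres.} Let $\Lambda(P)\le B$.
At most $2kU$ voters lie on points of $P$, so the $2k$ marginals sum to
$U(2k(T+R)+O(X))$. Any $\ell$ of them sum to at most $B=U(\ell(T+R)+O(X))$, and
$1\le\ell<2k$. Averaging over the $\ell$-sets that contain a given marginal
shows that it is at most $U(T+R+O(X))$. The total then shows that every marginal
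equals $U(T+R+O(X))$. By (F1), each inner gap has $2(T+R)+O(X)$ tokens and each
outer gap has $T+R+O(X)$.

On a line, $p_j$ and $z_j$ therefore both have $(2j-1)(T+R)+O(X)$ tokens to their
left. The base tokens force $|p_j-z_j|=O(X)$ when $\kappa$ is large.

On a circle, every arc of length $2T$ has $2(T+R)+O(X)$ tokens, so every gap has
length $2T+O(X)$. Let $Z$ be the run of extra tokens around a centre; it has
$2R+O(X)$ elements. One window covers the part of $Z$ inside a given gap, and
also $T+O(X)$ base tokens. That part therefore has at most $R+O(X)$ elements.
For large $\kappa$ each of the $k$ runs must then contain a facility, hence
exactly one, and it lies within $O(X)$ of the centre.

In both cases we fix $\kappa$ so large that $p_j=z_j+x_j$ with real $|x_j|<R$.

\emph{Proof of (b): the offsets form a solution.} For an active side $H=j^\pm$
define the integer
\[
  y_H:=\begin{cases}
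  \lceil\lambda\rceil+E_H+\lceil\mp x_j\rceil
     &\text{in an inner gap of half-length }\lambda,\\
  W_H+(1+e_j)\lceil\mp x_j\rceil&\text{if $H$ is outer.}
  \end{cases}
\]
In the first case $y_H$ counts the tokens on the $\lceil\lambda\rceil$ integers
of the gap nearest to $p_j$, which fit in a window. In the second it counts the
tokens of the gap. By (F1) the first marginal of the gap is at least $Uy_H-2d$,
and different active sides belong to different gaps.

Let $Y$ be the sum of the $\ell$ largest of these $y_H$. Then
$UY-2d\ell\le UB_0$, and so $Y\le B_0$ by integrality. On the other hand
$y_H\ge W_H+\phi_H(x)$, so (L2) gives
\[
  Y\ \ge\ \sum_H\theta_Hy_H\ \ge\ \sum_H\theta_H\bigl(W_H+\phi_H(x)\bigr)=B_0 .
\]
Equality holds throughout. The second equality shows that every inner gap has an
integer half-length and an integer endpoint. So all $x_j$ and $m_j$ are
integers, and $y_H=W_H+\phi_H(x)$. The first equality shows that the tied sides
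have equal $y_H$: otherwise moving weight from a smaller to a larger one would
give a weighted sum above $Y$, which is impossible. Finally, $\Lambda(P)$ is at
least the $\theta$-weighted sum of the first marginals. By~\eqref{eq:test} this
sum would exceed $B$ if any test failed. Thus $x$ is a solution. \qed
\end{proof}

\subsection{Two layouts}

\paragraph{The line, with $\ell=k\ge3$.} In each inner gap give weight $1$ to the
side of the facility with even index. If $k$ is even, let all $e_j=1$, and put
$\theta_{1^-}=\frac14$ and $\theta_{k^+}=\frac34$. Then
\[
  \textstyle\sum_H\theta_H\phi_H
  =\frac12(x_k-x_1)+x_k+\frac14\cdot2x_1-\frac34\cdot2x_k=0 .
\]
If $k$ is odd, let $e_1=e_k=0$, all other $e_j=1$, and
$\theta_{1^-}=\theta_{k^+}=\frac12$. The sum is then
$\frac12(x_k-x_1)+\frac12x_1-\frac12x_k=0$. In both cases the tied forms are equal
exactly when
\begin{equation}
\label{eq:linetie}
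  x_k=-x_1 .
\end{equation}

\paragraph{The circle, with $k=24$ and $\ell=16$.} Name the facilities, and their
offsets, $a_i,b_i,c_i,d_i$ in cyclic order, for $i=1,\dots,6$. All bits are $1$.
Give weight $1$ to $a_i^-$ and $a_i^+$, and weight $\frac13$ to $b_i^+$ and
$d_i^-$. The tied forms are $\frac12(c_i-3b_i)$ and $\frac12(3d_i-c_i)$. Group $i$
contributes
\[
  \tfrac12(b_i-d_{i-1})+\tfrac13\cdot\tfrac32(d_i-b_i)=\tfrac12(d_i-d_{i-1})
\]
to $\sum_H\theta_H\phi_H$, and these terms cancel around the circle. The tied
forms have the common value $3t$ exactly when, for all $i$,
\begin{equation}
\label{eq:circletie}
  c_i=3b_i+6t,\qquad d_i=b_i+4t .
\end{equation}

\subsection{Encoding cliques and orthogonal pairs}

A test can reject unwanted arguments by means of two \emph{guard} coordinates.
Append $(1,0)$ to the permitted values of $f$ and $(0,1)$ to those of $g$, and
let both maps be all-ones at every other argument.

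We group vertices into tuples in the manner of Ne\v{s}et\v{r}il and
Poljak~\cite{np}; see~\cite{ovgraphs} for the related hardness of finding
triangles in orthogonality graphs. Let the vertices be $1,\dots,N$, and put
$\beta=24N+1$ and $X=(\beta^K-1)/2$. Every integer in $[-X,X]$ has a unique
expansion in base $\beta$ with $K$ digits in $[-12N,12N]$. For
$u\in\{1,\dots,N\}^K$ let $\hat u:=\sum_iu_i\beta^{i-1}$. Call two tuples
\emph{compatible} if their $2K$ entries are distinct and pairwise adjacent.

\begin{lemma}[Available tests]
\label{lem:tests}
With $d=O(N^2)$, a test for gap $j$ can express any one of the following
conditions on integers $x_j,x_{j+1}$ of equal parity.
\begin{enumerate}
\item[(a)] $(x_j,x_{j+1})=A(\hat u,\hat u')$ for some compatible $u,u'$, where
$A$ is a fixed invertible $2\times2$ matrix with even entries in $[-6,6]$.
\item[(b)] $|x_j|\le X$ and $x_{j+1}=x_j$; or $|x_j|\le X$ and $x_{j+1}=-x_j$.
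\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=x_{a(j)}$ and $m=m_j$. Condition (a) says that
$(s,m)=A'(\hat u,\hat u')$ for an invertible integer matrix $A'$ with entries in
$[-6,6]$. No carries occur, so the $i$th digits of $s$ and $m$ are
$A'(u_i,u'_i)$, and they determine $u_i$ and $u'_i$. Condition (b) says that
$m=s$, or that $m=0$. In all cases the condition requires $s,m\in[-X,X]$, which
the guards enforce, and is otherwise a conjunction of conditions that each
involve at most two digit positions.

Use one coordinate for each pair of positions and each pair of digit values.
Let $f_j(s)$ be $1$ there if $s$ has those digits in those positions. Let
$g_j(m)$ be $1$ there if those digits, together with the digits of $m$, violate
the condition for that pair of positions. The vectors are orthogonal exactly
when no condition is violated. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:clique}]
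(i) Take the line layout with $k=\ell\ge4$. In gaps $1$ and $2$ require
$(x_j,x_{j+1})=(2\hat u,2\hat u')$ for compatible tuples. In gap $3$ require
$(x_3,x_4)=(2\hat u,-2\hat u')$ for compatible tuples. In later gaps require
$x_{j+1}=x_j$. By~\eqref{eq:linetie} a solution has $x_4=-x_1$, so $x_1/2$,
$x_2/2$ and $x_3/2$ encode three pairwise compatible tuples. These form a
$3K$-clique. Conversely, a $3K$-clique gives a solution with all $|x_j|\le X$.
Lemma~\ref{lem:sim} now gives the instance, with $n=O(dX)=O(N^{K+2})$. The
extensions to $k>\ell$ and to $B=n/2$ are in Appendix~\ref{app:padding}.

(ii) Take the circle layout. For all $i$ require $a_{i+1}=-d_i$. For even $i$
require $b_i=a_i$. For odd $i$ require
\[
  (a_i,b_i)=(2\hat u,2\hat u')\qquad\text{and}\qquad
  (b_i,c_i)=(2\hat u',\,6\hat u'+6\hat u''),
\]
each for a compatible pair. The remaining gaps have the zero test. In a
solution, \eqref{eq:circletie} gives $t=\hat u''$ for each odd $i$, and also
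\[
  a_{i+2}=-d_{i+1}=-(b_{i+1}+4t)=d_i-4t=b_i .
\]
So $b_1/2$, $b_3/2$, $b_5/2$ and $t$ encode four pairwise compatible tuples.
Conversely, four such tuples determine all offsets through these equations. The
offsets are even and have digits in $[-12N,12N]$, so they form a solution with
all $|x_j|\le X$. Apply Lemma~\ref{lem:sim}.

Finally, an $O(n^{r-\eps})$ algorithm, with $r=3$ or $r=4$ and $\eps\le1$, would
detect $rK$-cliques in time $O(N^{(K+2)(r-\eps)})$. This is $O(N^{rK-1})$ for
$K\ge9/\eps$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ov}]
(i) Take the line layout with $k=\ell=3$. For $1\le y\le N$ let $f_1(y)$ and
$g_1(y)$ be the $y$th vectors of the two lists, with guards against other
arguments. Gap $2$ has the zero test. Every solution exhibits an orthogonal
pair. An orthogonal pair with indices $y,y'$ gives the solution
$x=(2y'-y,\ y,\ y-2y')$. Lemma~\ref{lem:sim} with $X=2N$ yields an equivalent
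instance with $n=O(Nd)$, and Appendix~\ref{app:padding} extends it to $k>3$.

Part (ii) uses a variant of the construction, given in
Appendix~\ref{app:weighted}. \qed
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

Under the combinatorial clique hypothesis, the combinatorial exponent of the
one-round discrete Voronoi game is exactly $3$ on a line and exactly $4$ on a
circle. On a line the full difficulty is present with four facilities per
player. The hard instances have small integer coordinates, so
Theorem~\ref{thm:subcubic} applies to them and the word ``combinatorial''
cannot be dropped from Theorem~\ref{thm:clique}.

We leave three problems open. (1) What is the exponent for unrestricted
algorithms? We only place it between $2$, conditionally, and a number just below
$3$. (2) Is the case $\ell=2$ with unit weights solvable in near-linear time?
Theorem~\ref{thm:ov}(ii) needs large weights. (3) Does
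Theorem~\ref{thm:subcubic} hold for real coordinates? Our proof uses binary
search over integer positions.

\paragraph{Use of AI tools.} The proofs and the text were produced by an AI
system (Claude, Anthropic). No result rests on computation, and the algorithms
have not been implemented.

\appendix

\section{Padding}
\label{app:padding}

Let $V\subset[0,L]$ be an instance on a line with $n$ voters and target
$B\le n$. Adding a facility at $z\ge4L$ to a non-empty strategy does not change
the non-zero marginals of $V$. For if the gap split by $z$ contains voters, then
one window covers them both before and after the split.

\paragraph{More facilities for $\PP$.} Add $n+1$ voters at $4L$ and give $\PP$ one
more facility. To hold $\QQ$ to $B$, player $\PP$ must occupy $4L$, and what
remains is the original game. A constant number of repetitions reaches any fixed
$k>\ell$.

\paragraph{Deciding the winner.} Start from the instance of Lemma~\ref{lem:sim}
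for the line layout with $k=\ell\ge4$. It has
$B_0=k(T+R)+6X(2k-1)$, and at most $2k(T+R)+12kX+k+1$ tokens. So $B\ge n/2$. For
any constant $\xi>0$, a large $\kappa$ also ensures that $B\le(\frac12+\xi)n$ and
that any $k+1$ points carry at most $\xi n$ voters.

Put $q=\lceil n/k\rceil$. Add $q+2B-n\ge q$ voters at $4L$ and $q$ voters at
$5L$, and give each player $k+1$ facilities. There are now $2(B+q)$ voters, so
$\PP$ is the winner exactly when it holds $\QQ$ to $B+q$.

If $\Lambda\le B$, add $4L$ to an optimal strategy inside $[0,L]$. This creates
one new marginal $q$, which is at least the old $\mu_{k+1}\le n/(k+1)$. So $\QQ$
wins at most $B+q$ voters. If $\Lambda>B$, there are three cases.
\begin{itemize}
\item $\PP$ occupies exactly one of the new points. Then $\QQ$ takes the other
with one facility, and more than $B$ voters of $V$ with the rest.
\item $\PP$ occupies both. Then $V$ has at most $2k-2$ non-zero marginals, and the
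largest $k+1$ sum to at least $(\frac12+\frac1{k-1})(1-\xi)n$.
\item $\PP$ occupies neither. Then $\QQ$ takes both, and the largest $k-1$ of at
most $2k+2$ marginals of $V$. This is at least
$2q+(\frac12-\frac1{k+1})(1-\xi)n$.
\end{itemize}
For small $\xi$ and large $\kappa$, player $\QQ$ wins more than $B+q$ voters in
each case.

\section{Proof of Theorem~\ref{thm:ov}(ii)}
\label{app:weighted}

Let $N\ge2$, and let $f,g:\ZZ\to\{0,1\}^d$ list the two sets of vectors at the
arguments $1,\dots,N$, with guards. Put
\[
  L=60N^2,\qquad A=3N^2,\qquad U=d+1,\qquad B=U\bigl(L/2+2(N-1+A)\bigr).
\]
Place one token on each of $1,\dots,N-1$ and $L-N+1,\dots,L-1$. Place $N$ tokens
on each multiple of $N$ in $[N,L-N]$, and $A$ further tokens on each of $N$ and
$L-N$. A position $s$ with $t>0$ tokens has weight $Ut$ if $s\ge L/2$. If
$s<L/2$, it has weight $Ut-d$, and the cell $(s,s+1)$ receives $d$ light voters
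of weight $1$. So does the cell $(0,1)$. The light voters are placed as in
Lemma~\ref{lem:sim}, with $d$ in place of $2d$, according to the labels
\[
  \sigma(s)=f(s+1)\quad(0\le s<N),\qquad
  \sigma(Ny)=\overline{g(y-15N)}\quad(y\ge1).
\]
Finally, $0$ and $L$ have weight $B+1$. There are $m=O(Nd)$ positions. As before,
the weight of an interval inside $(0,L)$ is within $d$ of $U$ times its number
of tokens.

To hold $\QQ$ to $B$, player $\PP$ must choose $P=\{0,p,L\}$. If
$p\notin[L/3,2L/3]$, then one gap has weight at least $U(2L/3-N-1)>B$, and $\QQ$
takes it with two facilities. So let $p\in[L/3,2L/3]$, and let $\lambda_1$ and
$\lambda_2$ be the half-lengths of the two gaps. Their sum is $L/2$.

For integers $L/6\le\lambda\le L/3$ and $0\le s<N$,
\[
  \tok((s,s+\lambda])=\lambda+N-1+A-\bigl((s+\lambda)\bmod N\bigr).
\]
For $s\ge N$, as long as the interval stays left of $L-N$, the count is at most
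$\lambda+N-1$. So the maximum, $\lambda+N-1+A$, is attained at exactly one $s$,
the one with $s<N$ and $N\mid s+\lambda$. The tokens on the right are symmetric,
and the best window there meets no light voter. Hence
\[
  h(0,p)\ge U(\lceil\lambda_1\rceil+N-1+A)-d,\qquad
  h(p,L)\ge U(\lceil\lambda_2\rceil+N-1+A).
\]
If $\lambda_1$ is not an integer, these add up to more than $B$. If it is, write
$s+\lambda_1=Ny$ with $0\le s<N$. Every window with fewer tokens than the
maximum loses $U>d$, so the argument for (F2) gives exactly
\[
  h(0,p)+h(p,L)=B+\bigl[\,f(s+1)\cdot g(y-15N)\ne0\,\bigr].
\]
Thus $\Lambda\le B$ implies that an orthogonal pair exists.

Conversely, suppose $f(s+1)\cdot g(y')=0$, and take $p=2(15N^2+Ny'-s)$. Then
$30N^2<p\le32N^2$ and $h(0,p)+h(p,L)=B$. Each gap has total weight at most
$U(35N^2+N+1)\le B$. The two largest marginals are either the two first
marginals or the two marginals of one gap, so $\Lambda\le B$. An $O(m^{2-\eps})$
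algorithm would therefore refute the OV conjecture. \qed

\end{document}
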